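\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE\bf Incentive-Aware Federated Learning with\\ Optimal Dependence on the Participation Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When clients in federated learning (FL) choose how much data to contribute, the global loss is weighted by a vector $p^*$ that comes from a Nash equilibrium (NE) and may be far from uniform. Maleki, Raghavan, and Yousefian bounded the number of communication rounds needed to approach both the NE of a strongly monotone game and a stationary point of a nonconvex global loss. We improve their bound and determine its optimal leading term, up to an absolute constant, for every $p^*$. This term is proportional to $\Lambda(p^*)=(\sum_k k^{1/3}(p^*_{(k)})^2)^{3/2}$, where $p^*_{(k)}$ is the $k$th largest weight. The factor $\Lambda(p^*)$ never exceeds the factor $\|p^*\|^2$ in existing guarantees for known weights, and with $m$ clients it can be smaller by a factor of order $m^{1/3}$. In our method, each client smooths its gradients over a window determined by the rank of its contribution. Neither bounded gradient dissimilarity nor an upper bound on the loss is required. The matching lower bound holds for all randomized algorithms with arbitrary local steps.
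\end{abstract}

\section{Introduction}

Federated learning trains a common model on data held by many clients \cite{mcmahan}. Contributing data is costly, so the size of a contribution is naturally modeled as a strategy in a game \cite{blum,murhekar}. Maleki, Raghavan, and Yousefian \cite{mry} coupled such a game with federated averaging in a method called \texttt{IncentFedAvg}. Their main theorem \cite[Thm.~4.6]{mry} concerns $m$ clients with $L$-smooth nonconvex losses, each computing $H$ stochastic gradients of variance $\nu^2$ per round. It bounds the number of rounds needed to bring both the squared gradient norm and the squared distance to the NE below $\eps$. The leading term is
\begin{equation}\label{eq:old}
\frac{(\sup f-\inf f)^2+L^2\nu^4+m^2L^4H^4(\nu^2+mG^2)^2}{H\eps^2}.
\end{equation}
Here the global loss $f$ must be bounded, and the local losses must satisfy the dissimilarity condition $\frac1m\sum_i\|\nabla f_i\|^2\le G^2+B^2\|\nabla f\|^2$. The game adds a term of order $\kappa^2\ln(1/\eps)$, where $\kappa$ is its condition number. Three questions follow. (Q1) Can the two extra conditions on the losses be removed? (Q2) How much does an unbalanced equilibrium slow down learning? (Q3) What is the best rate that any method can achieve?

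For fixed uniform weights, the answer to (Q1) is known. Let $\Delta$ bound the initial optimality gap. Minibatch SGD \cite{ghadimi}, SCAFFOLD \cite{scaffold}, and FedAvg-M \cite{cheng} need $\mathcal O(L\Delta\nu^2/(mH\eps^2)+L\Delta/\eps)$ rounds under arbitrary heterogeneity. The faster variance-reduced rates in \cite{cheng,patel} require smooth sample losses, which neither \cite{mry} nor this paper assumes.

Regarding (Q2), analyses of weighted aggregation replace $1/m$ by the sum of the squared weights \cite{fednova,wangji}. One could solve the game first by operator extrapolation \cite{kotsalis} and then run minibatch SGD. This gives the benchmark
\begin{equation}\label{eq:bench}
\frac{L\Delta\nu^2\|p^*\|^2}{H\eps^2}+\frac{L\Delta}{\eps}
\end{equation}
for the learning phase. We know of no smaller leading term, even when $p^*$ is given. The closest recent work is by Chen, Wei, and Luo \cite{cwl}, who treat unequal noise levels with node-specific batch sizes. They minimize the total number of samples, and they allow a single weighted summand to have as much curvature as $f$. In our setting all clients have the same budget $H$, and we exploit the fact that a summand with small weight has small curvature.

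As for (Q3), Carmon et al.\ \cite{carmon} and Arjevani et al.\ \cite{arjevani} proved tight lower bounds for one machine. Distributed versions with uniform weights appear in \cite{ludesa,patel}. These results do not decide whether $\|p^*\|^2$ is the right factor in \eqref{eq:bench}. We show that it is not.

\medskip
\noindent{\bf Contributions.}
(i) Without the two extra conditions, we obtain the communication complexity
\[
\mathcal O\Big(\frac{L\Delta\nu^2\Lambda(p^*)}{H\eps^2}+\frac{\nu^2\|p^*\|^2}{H\eps}+\frac{L\Delta}{\eps}\Big)+\widetilde{\mathcal O}(\kappa)
\]
(Theorem~\ref{thm:upper}). The leading term improves on both \eqref{eq:old} and \eqref{eq:bench}.
(ii) We prove that the first two terms are optimal for every $p^*$. The third is optimal whenever the largest weight is bounded away from one (Theorem~\ref{thm:lower}).
(iii) We show that no constant stepsize lets \texttt{IncentFedAvg} improve on the factor $\|p^*\|^2$, so a change of method is needed (Proposition~\ref{prop:fedavg}).

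\medskip
\noindent{\bf Notation.} We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\Pi_X$ for projection onto $X$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The entries of $p$ in nonincreasing order are $p_{(1)},\dots,p_{(m)}$. The symbols $\mathcal O$ and $\Omega$ hide only absolute constants, and $\widetilde{\mathcal O}$ also hides a logarithm.

\section{Problem formulation}

\subsection{Strongly monotone game}
We use the model of \cite{mry}. Client $i$ selects a contribution $N_i$ in a compact interval $\mathcal N_i\subset[1,\infty)$ and incurs a net loss $l_i(N)$, its cost minus its payoff. Put $\mathcal N=\prod_i\mathcal N_i$, $F_i=\nabla_{N_i}l_i$, and $p_i(N)=N_i/\sum_jN_j$. The problem is
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ f(x)\triangleq\sum_{i=1}^m p_i^*f_i(x),\qquad p^*=p(N^*),\qquad N^*\text{ is the NE of the game},
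\end{equation}
where $f_i(x)=\E[\tilde f_i(x,\xi_i)]$.

\begin{assumption}\label{as:loss}
(i) Each $f_i$ is $L$-smooth. (ii) An oracle call by client $i$ at $x$ returns $\nabla\tilde f_i(x,\xi_i)$ for a fresh independent sample $\xi_i$. This vector has mean $\nabla f_i(x)$, and $\E\|\nabla\tilde f_i(x,\xi_i)-\nabla f_i(x)\|^2\le\nu^2$. (iii) The initial point satisfies $f(x_0)-\inf f\le\Delta$. Here $L,\nu,\Delta>0$.
\end{assumption}

\begin{assumption}\label{as:game}
Each $l_i$ is differentiable and convex in $N_i$. The map $F=(F_i)_{i=1}^m$ is $\mu_F$-strongly monotone and $L_F$-Lipschitz. We set $\kappa=L_F/\mu_F\ge1$.
\end{assumption}

The sampling model is the one used in the proofs of \cite{mry}. Under Assumption~\ref{as:game}, the NE is the unique $N^*\in\mathcal N$ with $\langle F(N^*),N-N^*\rangle\ge0$ for all $N\in\mathcal N$ \cite{fp}. Every positive probability vector $p$ occurs as $p^*$: take $l_i(N)=\frac12(N_i-p_i/p_{(m)})^2$ and $\mathcal N_i=[1,1/p_{(m)}]$.

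\subsection{A measure of imbalance}
\begin{definition}
For a probability vector $p$, let $W(p)=\sum_{k=1}^mk^{1/3}p_{(k)}^2$ and $\Lambda(p)=W(p)^{3/2}$.
\end{definition}

\begin{lemma}\label{lem:Lambda}
We have $\frac1{2m}\le\Lambda(p)\le(\sum_ip_i^{3/2})^2\le\|p\|^2$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $1\le W(p)\sum_kk^{-1/3}\le\frac32m^{2/3}W(p)$, which gives the first inequality. Let $s=\sum_ip_i^{3/2}$. Since $kp_{(k)}^{3/2}\le s$, we have $W(p)\le s^{4/3}$. Finally, $s^2\le(\sum_ip_i)(\sum_ip_i^2)$.
\end{proof}

\noindent{\bf Example.} Let $N^*=(m^{2/3},1,\dots,1)$, so that $m\le\sum_iN_i^*\le2m$. Then $\|p^*\|^2\ge\frac14m^{-2/3}$, whereas Lemma~\ref{lem:Lambda} gives $\Lambda(p^*)\le4/m$. One large contributor thus destroys the linear speedup in the leading term of \eqref{eq:bench}, but not in ours.

\section{Algorithm outline}

Averaging past gradients reduces noise but introduces lag. Client $i$ contributes noise variance proportional to $(p_i^*)^2$ and lag proportional to $p_i^*$. Large contributors should therefore average over longer windows.

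Algorithm~\ref{alg} runs for $R=2T$ rounds. During the first $T$ rounds the model stays at $x_0$, while the clients play the game and estimate their initial gradients. Let $\hat N_r=(N_{i,r})_i$ be the profile in round $r$, and put $\hat p=p(\hat N_T)$. Let $k_i$ be the rank of $\hat p_i$ in nonincreasing order, with ties broken so that $(k_i)$ is a permutation of $[m]$. The parameters are $\tilde\gamma=1/(2L_F)$, $\rho=\kappa/(\kappa+1)$, and
\begin{equation}\label{eq:par}
\gamma=\min\Big\{\frac1{2L},\sqrt{\frac{H\Delta}{25L\nu^2\Lambda(\hat p)T}}\Big\},\quad
\theta=\frac1{5L\gamma\sqrt{W(\hat p)}},\quad
\tau_i=\frac{\theta}{k_i^{1/3}},\quad
\beta_i=\frac1{1+\tau_i}.
\end{equation}
None of them requires knowledge of $p^*$. As in \cite{mry}, in each round a client makes $H$ oracle calls, evaluates $F_i$ once, and uploads at most one vector and one scalar.

\begin{algorithm}[ht]
\caption{Incentive-aware FL with rank-dependent smoothing}\label{alg}
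\begin{algorithmic}[1]
\State \textbf{Input:} deterministic $x_0\in\R^n$ and $\hat N_{-1}=\hat N_0\in\mathcal N$; integers $T,H\ge1$
\For{$r=0,\dots,2T-1$, with $t:=r-T$ and all clients $i$ in parallel}
\State Server broadcasts $\hat N_r$ and $x_{\max\{t,0\}}$
\If{$t<0$}
\State Client $i$ makes $H$ calls at $x_0$; the mean of all $HT$ such answers is $g_i^\circ$
\Else
\State If $t=0$, compute \eqref{eq:par} and set $a_{i,-1}=b_{i,-1}:=g_i^\circ$
\State Client $i$ averages $H$ calls at $x_t$ to obtain $g_{i,t}$
\State $a_{i,t}:=(1-\beta_i)a_{i,t-1}+\beta_ig_{i,t}$ and $b_{i,t}:=(1-\beta_i)b_{i,t-1}+\beta_ia_{i,t}$
\State Client $i$ uploads $v_{i,t}:=2a_{i,t}-b_{i,t}$
\State Server sets $v_t:=\sum_ip_i(\hat N_r)v_{i,t}$ and $x_{t+1}:=x_t-\gamma v_t$
\EndIf
\State Client $i$ uploads $N_{i,r+1}:=\Pi_{\mathcal N_i}\big[N_{i,r}-\tilde\gamma\big((1+\rho)F_i(\hat N_r)-\rho F_i(\hat N_{r-1})\big)\big]$
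\EndFor
\end{algorithmic}
\end{algorithm}

The participation update is the operator extrapolation method of Kotsalis, Lan, and Li \cite{kotsalis}; see also \cite{malitsky}. The estimate $2a-b$ is the double exponential moving average \cite{mulloy}, a variant of which was used for optimization in \cite{admeta}. The idea that gradients of a smoother summand can be reused for longer comes from gradient sliding \cite{lan}. The new ingredients are the rank-dependent windows and the joint bound on their lags in Lemma~\ref{lem:filter}(iii).

\section{Convergence analysis}

Write $p_{i,r}=p_i(\hat N_r)$ and
\[
D_0=\|\hat N_0-N^*\|,\qquad G_0=\sum_ip_i^*\|\nabla f_i(x_0)-\nabla f(x_0)\|,\qquad\delta=4\rho^{T/2}D_0.
\]
The number $G_0$ depends only on gradients at the initial point, so it is always finite.

\begin{lemma}\label{lem:game}
Let Assumption~\ref{as:game} hold.
(i) For all $r\ge0$, $\|\hat N_r-N^*\|^2\le2\rho^rD_0^2$.
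(ii) If $\delta\le\frac18$, then $|p_{i,r}-p_i^*|\le\delta p_i^*$ for all $i$ and all $r\ge T$.
\end{lemma}
\begin{proof}
(i) This rate is known \cite{kotsalis}; Appendix~\ref{app:supp} contains a proof.
(ii) Put $\epsilon=\sqrt2\,\delta/4$. By (i) and $N_i^*\ge1$, we have $|N_{i,r}/N_i^*-1|\le\epsilon$ for every $i$. Hence $p_{i,r}/p_i^*\in[\frac{1-\epsilon}{1+\epsilon},\frac{1+\epsilon}{1-\epsilon}]$, and $2\epsilon/(1-\epsilon)\le\delta$.
\end{proof}

\subsection{Main results (Upper bound)}

\begin{theorem}[Nonconvex loss, strongly monotone game]\label{thm:upper}
Run Algorithm~\ref{alg} under Assumptions~\ref{as:loss} and~\ref{as:game}. Draw $t^*$ uniformly from $\{0,\dots,T-1\}$, independently of the run.

\noindent(i) [Error bounds] Suppose $32TD_0\rho^{T/2}\le1$.

\noindent(i-1) [Optimality bound]
\[
\E\|\nabla f(x_{t^*})\|^2\le24\sqrt{\frac{L\Delta\nu^2\Lambda(p^*)}{HT}}+\frac{4\nu^2\|p^*\|^2}{HT}+\frac{4L\Delta}{T}+96\rho^TD_0^2G_0^2.
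\]
(i-2) [Equilibrium infeasibility bound] For every $r\ge T$, $\|\hat N_r-N^*\|^2\le2\rho^TD_0^2$.

\noindent(ii) [Communication complexity] Both errors are at most $\eps$ once $2T\ge R_\eps$, where
\[
R_\eps=\mathcal O\Big(\frac{L\Delta\nu^2\Lambda(p^*)}{H\eps^2}+\frac{\nu^2\|p^*\|^2}{H\eps}+\frac{L\Delta}{\eps}+\kappa\ln\Big(2+\kappa D_0+\frac{D_0^2(1+G_0^2)}{\eps}\Big)\Big).
\]
\end{theorem}

\begin{remark}
Heterogeneity enters only through the logarithm. Under the dissimilarity condition of \cite{mry}, $G_0^2\le m(G^2+2B^2L\Delta)$. In the nontrivial range $\eps\le2L\Delta$, the first three terms are at most a constant times \eqref{eq:bench}.
\end{remark}

\subsection{Main results (Lower bounds)}

\begin{definition}
In an \emph{$R$-round algorithm}, $R\ge1$, each client makes $H$ successive oracle calls per round. The calls \emph{available} to a query are all calls of earlier rounds and the same client's earlier calls in the current round. Each query point is a measurable function of a shared random seed and the answers to the available calls. All calls are available to the output $\hat x$. The algorithm may know the game, $p^*$, and all problem constants.
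\end{definition}

\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix a positive probability vector $p$, an integer $H\ge1$, numbers $L,\Delta,\nu>0$, and $0<\eps\le cL\Delta$. Let $n$ be sufficiently large. If an $R$-round algorithm achieves $\E\|\nabla f(\hat x)\|^2\le\eps$ on every instance of \eqref{eq:prob} that has $p^*=p$ and satisfies Assumption~\ref{as:loss}, then
\[
R\ge c\Big(\frac{L\Delta\nu^2\Lambda(p)}{H\eps^2}+\frac{\nu^2\|p\|^2}{H\eps}+(1-p_{(1)})\frac{L\Delta}{\eps}\Big).
\]
\end{theorem}

The next statement is a federated version of a known phenomenon for SGD \cite{drori}. As in \cite{mry}, $\bar x_k$ is the weighted average of the local SGD iterates after $k$ local steps. The output in \cite[Thm.~4.6(ii)]{mry} is drawn from the second half of these iterates.

\begin{proposition}\label{prop:fedavg}
Let $s^2=\nu^2\|p^*\|^2$ and $K=RH\ge\max\{s^2/(L\Delta),L\Delta/s^2\}$. Run \texttt{IncentFedAvg} from $\hat N_0=N^*$ with any constant stepsize $\gamma>0$. There is an instance with identical quadratic losses, satisfying Assumption~\ref{as:loss}, on which $\E\|\nabla f(\bar x_k)\|^2\ge\frac14\sqrt{L\Delta s^2/K}$ for all $K/2\le k\le K$.
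\end{proposition}

We prove Theorem~\ref{thm:upper} next. Proposition~\ref{prop:fedavg} is proved in Appendix~\ref{app:supp}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\subsection{Analysis}

We consider operators on sequences indexed by $t\ge0$ and extended by zero to $t<0$. Let $\one$ be the sequence of ones, let $(\mathsf Dw)_t=w_t-w_{t-1}$, and define
\[
\mathsf M_i=(I+\tau_i\mathsf D)^{-1},\qquad\mathsf Q_i=2\mathsf M_i-\mathsf M_i^2,\qquad\mathsf K_i=\tau_i^2\mathsf D\mathsf M_i^2.
\]
These are causal convolutions, so they commute. The kernel of $\mathsf M_i$ is $\beta_i(1-\beta_i)^t$. Since $I-\mathsf M_i=\tau_i\mathsf D\mathsf M_i$,
\begin{equation}\label{eq:KD}
I-\mathsf Q_i=(I-\mathsf M_i)^2=\mathsf K_i\mathsf D.
\end{equation}

\begin{lemma}\label{lem:filter}
(i) The kernel of $\mathsf Q_i$ has $\ell_1$ norm at most $3$ and squared $\ell_2$ norm at most $2/\tau_i$.

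\noindent(ii) For all $t$, $|((I-\mathsf Q_i)\one)_t|\le1$.

\noindent(iii) For arbitrary vector sequences $d_1,\dots,d_m$,
\[
\sum_{t<T}\Big\|\sum_i(\mathsf K_id_i)_t\Big\|^2\le\frac32\theta^2\sum_ik_i^{1/3}\sum_{t<T}\|d_{i,t}\|^2.
\]
\end{lemma}
\begin{proof}
The Fourier symbol of $\mathsf D$ is $\zeta=1-e^{-\mathrm i\omega}$. Its real part is nonnegative, so
\begin{equation}\label{eq:symbol}
|1+\tau_i\zeta|^2\ge1+\tau_i^2|\zeta|^2.
\end{equation}

\noindent(i) The kernel of $\mathsf M_i$ has $\ell_1$ norm $1$, which gives the first claim. Its squared $\ell_2$ norm is $1/(1+2\tau_i)$. By \eqref{eq:symbol}, the symbol of $I-\mathsf M_i$ has modulus at most $1$. Applying Parseval's identity to $\mathsf Q_i=\mathsf M_i(I+(I-\mathsf M_i))$ gives the bound $4/(1+2\tau_i)\le2/\tau_i$.

\noindent(ii) The sequence $w=(I-\mathsf M_i)\one$ has entries $(1-\beta_i)^{t+1}\in[0,1]$. The entries of $\mathsf M_iw$ also lie in $[0,1]$, and $(I-\mathsf Q_i)\one=w-\mathsf M_iw$.

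\noindent(iii) By causality we may set $d_{i,t}=0$ for $t\ge T$. Let hats denote Fourier transforms. By \eqref{eq:symbol} and $\tau_i=\theta k_i^{-1/3}$,
\[
|\widehat{\mathsf K}_i|^2\le\frac{\theta^4|\zeta|^2}{(k_i^{2/3}+\theta^2|\zeta|^2)^2}.
\]
The ranks form a permutation of $[m]$, and the integrand below is decreasing. For $\zeta\ne0$ we therefore have
\[
\sum_ik_i^{-1/3}|\widehat{\mathsf K}_i|^2\le\int_0^\infty\frac{\theta^4|\zeta|^2k^{-1/3}}{(k^{2/3}+\theta^2|\zeta|^2)^2}\,dk=\frac32\theta^2.
\]
Cauchy--Schwarz gives $\|\sum_i\widehat{\mathsf K}_i\hat d_i\|^2\le\frac32\theta^2\sum_ik_i^{1/3}\|\hat d_i\|^2$. Integrate over $\omega$ and apply Parseval's identity.
\end{proof}

\begin{lemma}\label{lem:error}
Let Assumptions~\ref{as:loss} and~\ref{as:game} hold, and suppose $\delta\le1/(8T)$. Put $V=\sum_{t<T}\|v_t\|^2$. Then $v_t-\nabla f(x_t)=e_t^{(1)}+e_t^{(2)}+e_t^{(3)}$, where
\[
\sum_{t<T}\|e_t^{(1)}\|^2\le\frac V{12},\qquad\sum_{t<T}\|e_t^{(2)}\|^2\le\frac V{12}+2T\delta^2G_0^2
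\]
on every sample path, and for each $t<T$,
\[
\E\|e_t^{(3)}\|^2\le\frac{50L\gamma\nu^2\Lambda(\hat p)}{3H}+\frac{4\nu^2\|p^*\|^2}{3HT}.
\]
\end{lemma}
\begin{proof}
Let $\bar g_{i,t}=\nabla f_i(x_t)$, $w_{i,t}=g_{i,t}-\bar g_{i,t}$, and $w_i^\circ=g_i^\circ-\bar g_{i,0}$. The recursions in Algorithm~\ref{alg} say that $(v_{i,t})_t=g_i^\circ\one+\mathsf Q_i(g_i-g_i^\circ\one)$. Hence
\[
v_{i,t}=s_{i,t}+(\mathsf Q_iw_i)_t+((I-\mathsf Q_i)\one)_t\,w_i^\circ,
\qquad s_i\triangleq\bar g_{i,0}\one+\mathsf Q_i(\bar g_i-\bar g_{i,0}\one).
\]
By \eqref{eq:KD}, $s_i=\bar g_i-\mathsf K_id_i$, where $d_{i,0}=0$ and $d_{i,t}=\bar g_{i,t}-\bar g_{i,t-1}$ for $t\ge1$. Define
\[
e_t^{(1)}=-\sum_ip_i^*(\mathsf K_id_i)_t,\quad
e_t^{(2)}=\sum_i(p_{i,T+t}-p_i^*)s_{i,t},\quad
e_t^{(3)}=\sum_ip_{i,T+t}(v_{i,t}-s_{i,t}).
\]
These add up to $v_t-\nabla f(x_t)$. Lemma~\ref{lem:game}(ii) gives
\begin{equation}\label{eq:ratios}
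p_i^*\le\tfrac87\hat p_i,\qquad p_{i,T+t}\le\tfrac98p_i^*\le\tfrac97\hat p_i.
\end{equation}

\emph{Lag.} Smoothness gives $\sum_{t<T}\|d_{i,t}\|^2\le L^2\gamma^2V$. Apply Lemma~\ref{lem:filter}(iii) to the sequences $p_i^*d_i$. By \eqref{eq:ratios} and \eqref{eq:par},
\[
\sum_{t<T}\|e_t^{(1)}\|^2\le\tfrac32\cdot\tfrac{64}{49}\,\theta^2W(\hat p)L^2\gamma^2V=\tfrac{96}{1225}V\le\tfrac1{12}V.
\]

\emph{Weights.} We have $\|x_t-x_0\|\le\gamma\sqrt{TV}$ for $t<T$. Lemma~\ref{lem:filter}(i) then gives $\|s_{i,t}-\bar g_{i,0}\|\le3L\gamma\sqrt{TV}$. The coefficients in $e_t^{(2)}$ sum to zero, so we may subtract $\nabla f(x_0)$ from every $s_{i,t}$. Thus $\|e_t^{(2)}\|\le\delta(G_0+3L\gamma\sqrt{TV})$, and
\[
\sum_{t<T}\|e_t^{(2)}\|^2\le2T\delta^2G_0^2+18(\delta T)^2(L\gamma)^2V\le2T\delta^2G_0^2+\tfrac{18}{256}V.
\]

\emph{Noise.} The participation iterates are deterministic, so the weights and kernels are too. The vectors $w_i^\circ$ and $w_{i,t}$, ordered by round and then by client, are martingale differences and hence are orthogonal in $L^2$. They satisfy $\E\|w_i^\circ\|^2\le\nu^2/(HT)$ and $\E\|w_{i,t}\|^2\le\nu^2/H$. By Lemma~\ref{lem:filter}(i)--(ii) and \eqref{eq:ratios},
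\[
\E\|e_t^{(3)}\|^2\le\frac{\nu^2}H\sum_ip_{i,T+t}^2\Big(\frac2{\tau_i}+\frac1T\Big)
\le\frac{\nu^2}H\Big(\frac{162}{49}\cdot\frac{W(\hat p)}\theta+\frac{81}{64}\cdot\frac{\|p^*\|^2}T\Big).
\]
The claim follows from $W(\hat p)/\theta=5L\gamma\Lambda(\hat p)$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:upper}.}
(i-1) The hypothesis is equivalent to $\delta\le1/(8T)$. Since $f$ is $L$-smooth and $L\gamma\le\frac12$,
\[
f(x_{t+1})\le f(x_t)-\tfrac\gamma2\|\nabla f(x_t)\|^2-\tfrac\gamma4\|v_t\|^2+\tfrac\gamma2\|v_t-\nabla f(x_t)\|^2.
\]
Summing over $t<T$ and using Lemma~\ref{lem:error} gives, on every sample path,
\[
\sum_{t<T}\|\nabla f(x_t)\|^2+\frac V2\le\frac{2\Delta}\gamma+3\Big(\frac V6+2T\delta^2G_0^2+\sum_{t<T}\|e_t^{(3)}\|^2\Big).
\]
The terms in $V$ cancel. Take expectations and divide by $T$:
\[
\E\|\nabla f(x_{t^*})\|^2\le\frac{2\Delta}{\gamma T}+\frac{50L\gamma\nu^2\Lambda(\hat p)}H+\frac{4\nu^2\|p^*\|^2}{HT}+6\delta^2G_0^2.
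\]
By \eqref{eq:par}, the first two terms total at most $4L\Delta/T+20\sqrt{L\Delta\nu^2\Lambda(\hat p)/(HT)}$. The inequality $\hat p\le\frac98p^*$ is preserved by sorting, so $\Lambda(\hat p)\le(\frac98)^3\Lambda(p^*)$. Since $20(\frac98)^{3/2}<24$ and $6\delta^2=96\rho^TD_0^2$, the bound follows.

\noindent(i-2) This follows from Lemma~\ref{lem:game}(i).

\noindent(ii) We have $\rho\le e^{-1/(2\kappa)}$ and $T\le8\kappa e^{T/(8\kappa)}$. Hence $32TD_0\rho^{T/2}\le256\kappa D_0e^{-T/(8\kappa)}$, and part (i) applies when $T\ge8\kappa\ln(1+256\kappa D_0)$. Requiring each term in (i-1) to be at most $\eps/4$, and the bound in (i-2) to be at most $\eps$, gives the stated $R_\eps$. \qed

\section{Conclusions}
For every equilibrium weight vector, the worst-case number of rounds for \eqref{eq:prob} is of order $L\Delta\nu^2\Lambda(p^*)/(H\eps^2)$ as $\eps\to0$. This also applies to ordinary FL with fixed unequal weights. Two lower-order questions remain. We have not proved that the term $\widetilde{\mathcal O}(\kappa)$ is necessary, and our bounds on the term $L\Delta/\eps$ differ when one client holds almost all the weight. We have not treated merely monotone games or tested the method numerically.

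\begin{thebibliography}{99}\small
\bibitem{mry} F. Maleki, K. Raghavan, and F. Yousefian. Incentive-aware federated averaging with performance guarantees under strategic participation. arXiv:2603.20873, 2026.
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{blum} A. Blum, N. Haghtalab, R. L. Phillips, and H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. ICML, 2021.
\bibitem{murhekar} A. Murhekar, Z. Yuan, B. Ray Chaudhury, B. Li, and R. Mehta. Incentives in federated learning: Equilibria, dynamics, and mechanisms for welfare maximization. NeurIPS, 2023.
\bibitem{ghadimi} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
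\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, and K. Yuan. Momentum benefits non-IID federated learning simply and provably. ICLR, 2024.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
\bibitem{fednova} J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.
\bibitem{wangji} S. Wang and M. Ji. A unified analysis of federated learning with arbitrary client participation. arXiv:2205.13648, 2022.
\bibitem{kotsalis} G. Kotsalis, G. Lan, and T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. SIAM J. Optim., 2022.
\bibitem{cwl} H. Chen, K. Wei, and L. Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789, 2026.
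\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. Math. Program., 184:71--120, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 199:165--214, 2023.
\bibitem{ludesa} Y. Lu and C. De Sa. Optimal complexity in decentralized training. ICML, 2021.
\bibitem{fp} F. Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{malitsky} Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim., 2020.
\bibitem{mulloy} P. G. Mulloy. Smoothing data with faster moving averages. Technical Analysis of Stocks \& Commodities, 1994.
\bibitem{admeta} Y. Chen, Z. Li, L. Zhang, B. Du, and H. Zhao. Bidirectional looking with a novel double exponential moving average to adaptive and non-adaptive momentum optimizers. arXiv:2307.00631, 2023.
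\bibitem{lan} G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.
\bibitem{drori} Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
\bibitem{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\end{thebibliography}

\appendix
\section*{APPENDIX}

\section{Supplementary material}\label{app:supp}

\noindent{\bf Proof of Lemma~\ref{lem:game}(i).}
Put $e_r=\hat N_r-N^*$, $d_r=\hat N_r-\hat N_{r-1}$, and $A_r=2\tilde\gamma(F(\hat N_r)-F(\hat N_{r-1}))$. Then $\|A_r\|\le\|d_r\|$. The projection inequality, tested at $N^*$, gives
\[
\langle2\tilde\gamma F(\hat N_{r+1})-A_{r+1}+\rho A_r,\ e_{r+1}\rangle\le\|e_r\|^2-\|e_{r+1}\|^2-\|d_{r+1}\|^2.
\]
Strong monotonicity and the characterization of $N^*$ give $\langle F(\hat N_{r+1}),e_{r+1}\rangle\ge\mu_F\|e_{r+1}\|^2$. Also $1+2\tilde\gamma\mu_F=1/\rho$, and
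\[
\rho\langle A_r,e_{r+1}\rangle\ge\rho\langle A_r,e_r\rangle-\tfrac\rho2\|d_r\|^2-\tfrac12\|d_{r+1}\|^2.
\]
Hence $\Psi_r=\rho^{-1}\|e_r\|^2-\langle A_r,e_r\rangle+\frac12\|d_r\|^2$ satisfies $\Psi_{r+1}\le\rho\Psi_r$. Finally, $\Psi_0=D_0^2/\rho$ and $\Psi_r\ge(\rho^{-1}-\frac12)\|e_r\|^2\ge\|e_r\|^2/(2\rho)$. \qed

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:fedavg}.}
Let $n=1$ and $\gamma_0=\sqrt{\Delta/(Ls^2K)}$. Then $1/K\le L\gamma_0\le1$, and the claimed bound equals $\Delta/(4\gamma_0K)=L\gamma_0s^2/4$. The weights stay equal to $p^*$ throughout the run.

If $\gamma\le\gamma_0$, take $f_i(x)=\mu x^2/2$ with $\mu=1/(2\gamma_0K)\le L$, exact gradients, and $f(x_0)=\Delta$. For $k\le K$ we have $(1-\gamma\mu)^k\ge\frac12$. Thus $|\nabla f(\bar x_k)|^2=2\mu\Delta(1-\gamma\mu)^{2k}\ge\Delta/(4\gamma_0K)$.

If $\gamma>\gamma_0$, take $f_i(x)=Lx^2/2$, $x_0=0$, and additive gradient noise of variance $\nu^2$. With $a=L\gamma$, linearity gives $\E|\nabla f(\bar x_k)|^2=a^2s^2\sum_{l=0}^{k-1}(1-a)^{2l}$. For $a\ge1$ this is at least $s^2$. For $1/K\le a<1$ and $k\ge K/2$, it is at least $as^2(1-e^{-1})/2$. Both quantities exceed $L\gamma_0s^2/4$. \qed

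\section{The lower bound}\label{app:lower}

We borrow the chain principle and random rotations from \cite{carmon}, Bernoulli oracles from \cite{arjevani}, and the splitting into odd and even links from \cite{as}. The new feature is that each link of the chain is locked by several \emph{keys}, one for each group of clients. Groups replace their keys at different rates as a \emph{clock} coordinate advances. This lets all scales of $p$ contribute to the bound together.

\subsection{Construction}
Order the clients so that $p_1\ge\dots\ge p_m$. For $0\le j\le\lfloor\log_2m\rfloor$, group $j$ consists of the clients $i$ with $2^j\le i<2^{j+1}$. Let $P_j$ be its total weight, and set
\[
\bar W=\sum_j2^{-2j/3}P_j^2,\qquad\lambda_j=\frac{2^{-j/3}}{\sqrt{\bar W}},\qquad\alpha_j=P_j\lambda_j,\qquad\ell_j=\lceil\lambda_j\rceil.
\]
Then $\sum_j\alpha_j^2=1$ and $\alpha_j/\ell_j\le P_j$. For $j\ge1$, every weight in group $j$ is at most $P_{j-1}/2^{j-1}$. This group therefore contributes at most $2^{5/3}2^{-2(j-1)/3}P_{j-1}^2$ to $W(p)$. Group $0$ contributes $P_0^2$, so $W(p)\le5\bar W$. Since $2^j\lambda_j^3=\bar W^{-3/2}$ and $\ell_j\le\lambda_j+1$,
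\begin{equation}\label{eq:count}
\sum_j\alpha_j^2\ell_j2^j\lambda_j^2\le\bar W^{-3/2}\sum_j(\alpha_j^2+\alpha_jP_j)\le2\bar W^{-3/2}\le\frac{23}{\Lambda(p)}.
\end{equation}

Fix a nondecreasing $C^\infty$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\begin{gather*}
\psi(a)=\sigma(a-1),\qquad\chi(a)=\sigma(3-|a|),\qquad\varphi(a)=\int_0^a\chi,\\
h(a)=\int_0^a\min\{b,2\}\,db\quad(a\ge0),\qquad\omega_\alpha(a)=h\big(\mathrm{dist}(a,[-\alpha,2\alpha])\big).
\end{gather*}
Thus $\chi=1$ on $[-2,2]$, $\chi=0$ outside $(-3,3)$, and $|\varphi(a)|\le\min\{|a|,3\}$. Each $\omega_\alpha$ is $1$-smooth.

Fix a chain length $M\ge1$. The variable $z=(s,y,u)\in\R^d$ consists of the clock $s$, the chain $y_1,\dots,y_M$, and the keys $u_{j,k}$ for $1\le k\le\lceil M/\ell_j\rceil$. We use the constant $y_0=2$. The keys of link $t$ are $u_j[t]\triangleq u_{j,\lceil t/\ell_j\rceil}$, so a key of group $j$ serves at most $\ell_j$ links. Define
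\begin{align*}
\mathcal C&=\int_0^s\big(\sigma-\tfrac12\big)-\sum_{t=1}^M\psi(y_t)\int_{s-t}^{s-t+1}\sigma&&\text{(clock)},\\
\Gamma_t&=\psi\Big(4\sum_j\alpha_j^2\,\psi\big(u_j[t]/\alpha_j\big)\Big)&&\text{(lock)},\\
\mathcal L_t&=-\chi(s-t)\,\Gamma_t\,\big(\psi(y_{t-1})+\psi(y_t)\big)\big(6+\varphi(y_{t-1})+\varphi(y_t)\big)&&\text{(link)},\\
\mathcal K_j&=-\alpha_j\ell_j\sum_k\chi(s/\ell_j-k)\,\varphi(u_{j,k}/\ell_j)&&\text{(keys)},\\
\mathcal B&=\sum_{t=1}^M\omega_1(y_t)+\sum_{j,k}\omega_{\alpha_j}(u_{j,k})&&\text{(barrier)}.
\end{align*}
With $c_0=1+672\|\sigma'\|_\infty$, put
\[
\Phi_0=c_0\,\mathcal C+\sum_{t=1}^M\mathcal L_t+\mathcal B,\qquad\Phi=\Phi_0+\sum_j\mathcal K_j.
\]
We will use a formula for $\partial_s\mathcal C$. Let $\psi_t=\psi(y_t)$ for $t\in[M]$, $\psi_t=1$ for $t\le0$, and $\psi_t=0$ for $t>M$. For an integer $t$ and $s\in[t-1,t]$, differentiation gives
\begin{equation}\label{eq:clock}
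\partial_s\mathcal C=\tfrac12-(1-w)\psi_{t-1}-w\psi_t,\qquad w=\sigma(s-t+1).
\end{equation}

\begin{lemma}[Regularity]\label{lem:reg}
There is an absolute constant $c_1\ge1$ for which the following hold.

\noindent(i) $\Phi_0$ and every sum of a subset of the links are $c_1$-smooth. Each $\mathcal K_j$ is $c_1P_j$-smooth, and $\|\nabla\mathcal K_j\|\le c_1\alpha_j$.

\noindent(ii) $\Phi(0)-\inf\Phi\le c_1M$.

\noindent(iii) Every summand of $\Phi$ has a bounded gradient, and $\inf_z\langle\nabla\Phi(z),z\rangle>-\infty$.
\end{lemma}
\begin{proof}
(i) The barrier is separable and $1$-smooth. The Hessian of $\mathcal C$ has $\mathcal O(1)$ entries, and by \eqref{eq:clock} at most four off-diagonal entries are nonzero. The sum inside $\Gamma_t$ has gradient entries $\alpha_j\psi'(\cdot)$ and a diagonal Hessian with entries $\psi''(\cdot)$. Since $\sum_j\alpha_j^2=1$, both have norm $\mathcal O(1)$. Each link therefore has value, gradient, and Hessian of size $\mathcal O(1)$. These vanish unless $|s-t|<3$, which holds for at most six integers $t$. Likewise, $\sum_k\chi(s-k)\varphi(u_k)$ has gradient and Hessian of norm $\mathcal O(1)$. Rescaling gives $\|\nabla\mathcal K_j\|=\mathcal O(\alpha_j)$ and $\|\nabla^2\mathcal K_j\|=\mathcal O(\alpha_j/\ell_j)=\mathcal O(P_j)$.

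(ii) We have $\Phi(0)\le0$, $\mathcal C\ge-M-\frac12$, and $\sum_t\mathcal L_t\ge-144$. For a key $u=u_{j,k}$, put $a=\alpha_j\chi(s/\ell_j-k)\in[0,1]$ and $b=\mathrm{dist}(u,[-\alpha_j,2\alpha_j])$. Then $\ell_j\varphi(u/\ell_j)\le2\alpha_j+b$ and $h(b)\ge ab-a^2/2$. The terms of $\mathcal K_j+\mathcal B$ containing $u$ thus total at least $-\frac52\alpha_j^2\chi(s/\ell_j-k)$. Their sum over all keys is at least $-15$.

(iii) Boundedness follows from the formulas. If a chain or key coordinate is sufficiently large in absolute value, only the barrier contributes to its partial derivative. If $|s|$ is sufficiently large, then $\partial_s\Phi=\frac12c_0\,\mathrm{sign}(s)$. These thresholds do not depend on the other coordinates. Hence the product of each coordinate with its partial derivative is bounded below.
\end{proof}

\begin{lemma}[Large gradient]\label{lem:large}
If $y_M\le1$, then $\|\nabla\Phi(z)\|\ge\frac14$.
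\end{lemma}
\begin{proof}
Suppose $\|\nabla\Phi(z)\|<\frac14$. The functions $\mathcal C$, $\mathcal L_t$, and $\mathcal K_j$ are nonincreasing in every chain and key coordinate. The barrier is nonincreasing in $y_t$ for $y_t\le2$, and in $u_{j,k}$ for $u_{j,k}\le2\alpha_j$. In these ranges, a negative contribution to a partial derivative cannot be canceled.

\emph{Step 1: all keys lie in $(-4,4)$.} If $u_{j,k}\le-4$, its partial derivative is at most $-2$. If $u_{j,k}\ge4$, the barrier contributes $2$, the links contribute $0$, and $\mathcal K_j$ contributes at least $-1$. Both cases are impossible.

\emph{Step 2: the clock points to an unfinished link.} By Step 1,
\[
|\partial_s\mathcal K_j|\le24\|\sigma'\|_\infty\alpha_j/\ell_j\le24\|\sigma'\|_\infty P_j.
\]
Also $|\partial_s\sum_t\mathcal L_t|\le144\|\sigma'\|_\infty$. Hence $c_0|\partial_s\mathcal C|<\frac14+168\|\sigma'\|_\infty=c_0/4$. Let $t=\lceil s\rceil$. By \eqref{eq:clock}, a convex combination of $\psi_{t-1}$ and $\psi_t$ lies in $(\frac14,\frac34)$. Since $\psi_M=0$, this forces $t\in[M]$. It also shows that $\psi_{t-1}+\psi_t>\frac14$, and that $y_{t'}<2$ for some $t'\in\{t-1,t\}$ with $t'\ge1$.

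\emph{Step 3: this link is unlocked.} Each $\ell_j$ is an integer, so $s/\ell_j-\lceil t/\ell_j\rceil\in[-1,0]$, where $\chi=1$. If $u_j[t]<2\alpha_j$, the partial derivative of $\Phi$ in this key is at most $-\alpha_j$. Indeed, $\mathcal K_j$ contributes $-\alpha_j$ when $u_j[t]\ge-2\alpha_j$, and otherwise the barrier contributes at most $-\alpha_j$. The sum of $\alpha_j^2$ over such $j$ is therefore less than $\frac1{16}$. It follows that $\Gamma_t=1$.

\emph{Step 4.} If $y_{t'}\ge-2$, then $\partial\mathcal L_t/\partial y_{t'}\le-(\psi_{t-1}+\psi_t)<-\frac14$. If $y_{t'}<-2$, the barrier contributes at most $-1$. In either case $\|\nabla\Phi(z)\|>\frac14$, a contradiction.
\end{proof}

\begin{lemma}[Locality]\label{lem:local}
(i) If $|u_{j,k}|<\alpha_j$, then $\partial\Phi_0/\partial u_{j,k}=0$. At any point, the support of $\nabla\mathcal K_j$ contains at most six keys, all of group $j$.

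\noindent(ii) Let $t\in[M]$, and suppose $|y_{t'}|<1$ for all $t'\ge t$. Then every summand of $\Phi$ has zero partial derivatives in these coordinates, except possibly for $\partial\mathcal L_t/\partial y_t$. This derivative also vanishes unless $\sum_{j:\,u_j[t]>\alpha_j}\alpha_j^2>\frac14$.
\end{lemma}
\begin{proof}
The functions $\psi(\cdot/\alpha)$ and $\omega_\alpha$ vanish on $(-\alpha,\alpha)$. Together with the support of $\chi$, this gives (i). In (ii), it shows that $\mathcal C$ and $\mathcal B$ have zero partial derivatives in the stated coordinates, and that $\mathcal L_{t'}$ vanishes near $z$ for $t'>t$. Links with $t'<t$ and the functions $\mathcal K_j$ do not involve these coordinates. Finally, $\partial\mathcal L_t/\partial y_t$ contains the factor $\Gamma_t$.
\end{proof}

\subsection{Hiding the coordinates}

\begin{lemma}\label{lem:hide}
For each $i$, let $\tilde\Phi_i(z,\xi_i)$ be continuously differentiable in $z$ with bounded gradient, where $\xi_i$ is a Bernoulli variable. Suppose that the means $\Phi_i$ are $S$-smooth with $S\ge1$, and that $\sum_ip_i\Phi_i=\Phi$. Suppose also that each $\nabla\tilde\Phi_i$ has variance at most $\nu^2/(1024\eps)$, and that
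\begin{equation}\label{eq:M}
1\le M\le\frac{L\Delta}{3072\,c_1S\eps}.
\end{equation}
Given $R$, for all sufficiently large $n$ there is a random instance satisfying Assumption~\ref{as:loss} with $x_0=0$ and samples $\xi_i$, together with a random map $z:\R^n\to\R^d$, such that the following hold.

\noindent(i) If the coordinate $y_M$ of $z(x)$ is at most $1$, then $\|\nabla f(x)\|^2\ge4\eps$.

\noindent(ii) Say that a call of client $i$ at $x$ \emph{exposes} the coordinates in the support of $\nabla\tilde\Phi_i(z(x),\xi_i)$. For every $R$-round algorithm, the following event $\mathcal E$ has probability at least $\frac34$: whenever $x$ is a query point or the output, every coordinate of $z(x)$ not exposed by an available call has absolute value less than $\min_j\alpha_j$.
\end{lemma}
\begin{proof}
Let $O$ be a uniformly random $n\times n$ orthogonal matrix, and let $U$ consist of its first $d$ columns. For $D\ge1$, define
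\[
\varrho(x)=D\varphi(\|x\|/D)\frac{x}{\|x\|},\qquad\vartheta(x)=h\big(\max\{\|x\|-D,0\}\big),
\]
with $\varrho(0)=0$. The map $\varrho$ is the identity for $\|x\|\le2D$, and $\|\varrho\|\le3D$ everywhere. Its Jacobian $J$ has norm at most $1$ and is $\mathcal O(1/D)$-Lipschitz. Since $a\chi(a)\le\varphi(a)$ for $a\ge0$, we have $J(x)x=b\varrho(x)$ for some $b=b(x)\in[0,1]$. The function $\vartheta$ is $1$-smooth, and $\nabla\vartheta(x)$ is a nonnegative multiple of $x$.

Choose $D$, independently of $n$, so large that every $\Phi_i(U^\top\varrho(\cdot))+\vartheta$ is $3S$-smooth and $\langle\nabla\Phi(z),z\rangle\ge-D/16$ for all $z$. This is possible because the gradients are bounded and by Lemma~\ref{lem:reg}(iii). With $\eta=96S\sqrt\eps/L$, set
\[
z(x)=U^\top\varrho(x/\eta),\qquad
\tilde f_i(x,\xi_i)=32\sqrt\eps\,\eta\,\big[\tilde\Phi_i(z(x),\xi_i)+\vartheta(x/\eta)\big].
\]
Each $f_i$ is $L$-smooth, and each oracle has variance at most $\nu^2$. Lemma~\ref{lem:reg}(ii) and \eqref{eq:M} give $f(0)-\inf f\le32\sqrt\eps\,\eta c_1M\le\Delta$.

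(i) Put $x'=x/\eta$ and $g=\nabla f(x)/(32\sqrt\eps)=J(x')^\top U\nabla\Phi(z(x))+\nabla\vartheta(x')$. If $\|\nabla\vartheta(x')\|\le\frac18$, then $\|x'\|<2D$ and $J(x')=I$. Lemma~\ref{lem:large} then gives $\|g\|\ge\frac18$. Otherwise $\|x'\|\ge D$, and
\[
\|g\|\ge\frac{\langle g,x'\rangle}{\|x'\|}\ge\frac18-\frac{D/16}{\|x'\|}\ge\frac1{16}.
\]
In both cases $\|\nabla f(x)\|\ge2\sqrt\eps$.

(ii) Condition on the seed and on all Bernoulli samples, which are independent of $O$. Fix one query or the output. List the points of its available calls in causal order, followed by the point itself. The list has at most $q=mRH+1$ entries. For each listed $x$ in turn, reveal $O^\top\varrho(x/\eta)$. Except at the last point, then reveal the columns of $O$ corresponding to the coordinates that the call exposes. These data determine the oracle's answer, and hence the next point.

At every stage the revealed data specify $O$ on a subspace $A$. By invariance of Haar measure, the restriction of $O$ to $A^\perp$ is conditionally a uniformly random isometry onto $(OA)^\perp$. Revealing a column adds a coordinate vector to $A$. Revealing $O^\top\varrho(x/\eta)$ either leaves $A$ unchanged or adds a uniformly random line in $A^\perp$. Such a line can be generated by projecting a fresh standard Gaussian vector onto $A^\perp$. We can therefore realize the process with an $n\times q$ standard Gaussian matrix $Z$ so that, at the last point,
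\[
O^\top\varrho(x/\eta)=e+Za,
\]
where $a\in\R^q$ and $e$ is supported on exposed coordinates.

Let $Z'$ be the first $d$ rows of $Z$, and let $Z''$ be the other rows. Since $e$ is supported on $[d]$, we have $\|Z''a\|\le3D$. Every unexposed coordinate of $z(x)$ thus has absolute value at most $3D\|Z'\|/s_{\min}(Z'')$, where $s_{\min}$ is the least singular value. This bound tends to zero in probability as $n\to\infty$, because $(Z'')^\top Z''/n\to I_q$. Its distribution does not depend on the algorithm. A union bound over the $q$ points completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
By translation, assume $x_0=0$. It suffices to prove each of the three bounds separately. Only finitely many values of $R$ must be excluded, so a single threshold on $n$ suffices.

Suppose that, in the setting of Lemma~\ref{lem:hide}, there is probability at least $\frac12$ that $\mathcal E$ holds and $y_M$ is never exposed. Then $\E\|\nabla f(\hat x)\|^2\ge2\eps$ for the random instance, and hence for some fixed instance. A successful algorithm must avoid this.

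\emph{First term.} For a client $i$ in group $j$, take
\[
\tilde\Phi_i(z,\xi_i)=\Phi_0(z)+\frac{\xi_i}{q_jP_j}\mathcal K_j(z),\qquad
\xi_i\sim\mathrm{Bernoulli}(q_j),\qquad
q_j=\min\Big\{1,\frac{1024c_1^2\eps\lambda_j^2}{\nu^2}\Big\}.
\]
The weighted sum of the means is $\Phi$. By Lemma~\ref{lem:reg}(i), the means are $2c_1$-smooth, and the gradient variance is at most $c_1^2\lambda_j^2(1-q_j)/q_j\le\nu^2/(1024\eps)$. Apply Lemma~\ref{lem:hide} with $S=2c_1$ and the largest $M$ allowed by \eqref{eq:M}. For small $c$ such an $M$ exists, and $M=\Omega(L\Delta/\eps)$.

Let $X_j$ count the calls in group $j$ whose sample equals $1$. Then $\E X_j\le2^jRHq_j$. On $\mathcal E$, Lemma~\ref{lem:local}(i) shows that a key of group $j$ can first be exposed only by such a call. Hence at most $6X_j$ keys of group $j$ are ever exposed.

Suppose that $\mathcal E$ holds and $y_M$ is exposed. For each $t\in[M]$, consider the first call, in a causal order, that exposes some $y_{t'}$ with $t'\ge t$. Lemma~\ref{lem:local}(ii) applies at that call. On $\mathcal E$, a key with $u_j[t]>\alpha_j$ must already be exposed. Therefore
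\[
\sum_{j:\ u_j[t]\text{ is ever exposed}}\alpha_j^2>\frac14\qquad\text{for every }t\in[M].
\]
Sum over $t$. Each key of group $j$ serves at most $\ell_j$ links, so $X\triangleq\sum_j\alpha_j^2\ell_jX_j\ge M/24$. On the other hand, \eqref{eq:count} gives
\[
\E X\le\frac{23\cdot1024\,c_1^2RH\eps}{\nu^2\Lambda(p)}.
\]
If this is at most $M/96$, Markov's inequality gives $\Pr(X\ge M/24)\le\frac14$, and the algorithm fails. Hence
\[
R=\Omega\Big(\frac{M\nu^2\Lambda(p)}{H\eps}\Big)=\Omega\Big(\frac{L\Delta\nu^2\Lambda(p)}{H\eps^2}\Big).
\]

\emph{Second term.} We use a two-point argument. Let $\varsigma$ be a uniform random sign, let $\mu_i=2\sqrt\eps\,p_i/\|p\|^2$, and let $x^{(1)}$ be the first coordinate of $x$. Take
\[
\tilde f_i(x,\xi_i)=\tfrac L2\|x\|^2+(\varsigma\mu_i+\xi_i)x^{(1)},
\]
where $\xi_i$ is centered Gaussian with variance $\nu^2$. Then $\partial_1f(x)=Lx^{(1)}+2\varsigma\sqrt\eps$, and the initial gap is $2\eps/L\le\Delta$. By the chain rule, the Kullback--Leibler divergence between the two transcript distributions is
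\[
RH\sum_i\frac{2\mu_i^2}{\nu^2}=\frac{8RH\eps}{\nu^2\|p\|^2}.
\]
If $R<\nu^2\|p\|^2/(16H\eps)$, Pinsker's inequality makes their total variation distance less than $\frac12$. Then $\Pr(\varsigma\hat x^{(1)}\ge0)>\frac14$. On this event $\|\nabla f(\hat x)\|^2\ge4\eps$, so the algorithm fails for one of the signs.

\emph{Third term.} Assume $\pi\triangleq(1-p_{(1)})/2>0$. Assign the clients one at a time to the lighter of two sets. The total weights $P_{\rm odd}$ and $P_{\rm even}$ of these sets differ by at most $p_{(1)}$, so both are at least $\pi$. Give each client in the first set the noiseless function
\[
\Phi-\sum_t\mathcal L_t+P_{\rm odd}^{-1}\sum_{t\text{ odd}}\mathcal L_t,
\]
and give each client in the second set its analogue for even $t$. The weighted sum is $\Phi$, and we may take $S=4c_1/\pi$. If no integer satisfies \eqref{eq:M}, then $\pi L\Delta/\eps=\mathcal O(1)$, and the bound follows from $R\ge1$. Otherwise take the largest such $M$.

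Work on $\mathcal E$, and suppose that no $y_{t'}$ with $t'>t$ is exposed at the start of a round. Apply Lemma~\ref{lem:local}(ii) to a client's first call in that round that exposes an index at least $t+1$. It shows that the client holds $\mathcal L_{t+1}$. In the same way, exposing an index at least $t+2$ requires the client to hold $\mathcal L_{t+2}$ as well. No client holds both links, so the largest exposed index grows by at most one per round. Success therefore requires $R\ge M=\Omega(\pi L\Delta/\eps)$. \qed

\end{document}
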